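# Recursive Radner Equilibria under Continuous Endowment Shocks: Existence and Nonexistence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an infinite horizon Markov exchange economy has a price-taking equilibrium that depends only on the current world state and the consumers' cash at hand, with no sunspots or auxiliary state variables. Our economies have finitely many consumers, commodities, short-lived assets, and world states. Utilities are concave, monotone, and nonsatiated. Endowments are exogenous, bounded, and have a joint density, and position limits keep consumers solvent.

We prove that such a recursive Radner equilibrium exists in two cases. In the first, there is one asset, with nonnegative nonzero returns and subject to debt limits, utilities are strongly concave on bounded sets, and the densities have bounded variation. In the second, there are any number of assets, and the densities are piecewise polynomial on boxes. Neither result needs a genericity assumption. We then show that a density alone does not suffice. We construct an economy with one commodity, two assets, infinitely differentiable densities, and state-dependent position limits and utilities, some of them linear, that has no recursive Radner equilibrium.

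## 1 Introduction

Arrow and Debreu (1954) proved that competitive equilibria exist when all trade takes place at one date. Radner (1972) replaced that date by a sequence of spot and asset markets, and Magill and Quinzii (1994) let the sequence continue forever. In these dynamic equilibria, prices may depend on the whole history of shocks. Numerical methods almost always search for something simpler: a **recursive equilibrium**, in which prices and choices are fixed functions of the current state (Prescott and Mehra, 1980).

Goktas et al. (2025) formalize this search in their **infinite horizon Markov exchange economy**. Its state is as small as one could hope for. It records the exogenous conditions and each consumer's **cash at hand**, i.e., the commodities she holds once her assets have paid off. They train neural networks on this state space to approximate a **recursive Radner equilibrium (RRE)**, and they state a general existence theorem, obtained by reduction to a pseudo-game.

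That reduction does not settle existence for price-taking consumers. In the pseudo-game, a deviation must remain feasible given everyone else's choices. If nobody else trades, a consumer can neither consume more than she holds nor save. With exogenous shocks, monotone utilities, and nonnegative returns, no trade is therefore an equilibrium of the pseudo-game at any prices.

The obstacle to existence is well known. A state can admit several continuation equilibria, and different pasts can require different ones (Kubler and Schmedders, 2002). General existence results overcome this by adding endogenous variables to the state (Duffie et al., 1994), or by assuming that the state contains a noise coordinate that past choices cannot influence (Brumm et al., 2017). Cash at hand need not contain such a coordinate, because each endowment shock is added to the payoff of a portfolio chosen earlier.

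**Contributions.** We work under the standing conditions listed in the abstract (Assumption 1).

In Section 3, we prove that every economy with one asset, strongly concave utilities, and endowment densities of bounded variation has an RRE (Theorem 1). The asset must have nonnegative nonzero returns and be subject to debt limits. The numbers of consumers and commodities are arbitrary. This covers the standard bond economy with finitely many CRRA consumers whose incomes have a finite-state persistent part and a bounded transitory part, e.g., a truncated lognormal one. The proof uses no convexification. We show that, for *every* forecast of the future, the current market is regular in the sense of Debreu (1970) at almost every state, and that this regularity can replace convexity in the fixed-point argument.

We then prove that an RRE exists with any number of assets, and without strict concavity, whenever the densities are piecewise polynomial on boxes (Theorem 2). Such densities are dense in total variation among all admissible ones. They include independent uniform endowments, the shock law in the stochastic experiments of Goktas et al.

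In Section 4, we show that "piecewise polynomial" cannot be replaced by "smooth": a two-asset economy with $C^\infty$ densities, in which some utilities are linear, can have no RRE (Theorem 3).

To our knowledge, Theorems 1 and 2 are the first existence results on this state space for economies of this generality without a separate noise coordinate. Theorem 3 appears to be the first counterexample for exchange economies whose endowment shocks have a joint density.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, and $\Delta_m$ for the unit simplex in $\mathbb R^m$. The $i$th row of a matrix $X$ is $x_i$. Vector inequalities are coordinatewise. "Almost every" refers to Lebesgue measure, multiplied by counting measure on finite sets.

**Terminology.** A density $f$ has **bounded variation** if $\int|f(z-h)-f(z)|\,dz\le K\|h\|$ for some $K$ and all $h$. It is **piecewise polynomial** if it is a finite sum of polynomials multiplied by indicators of bounded axis-parallel boxes. A function $u$ is **strongly concave** on a convex set if $u+\kappa\|\cdot\|^2$ is concave there for some $\kappa>0$. A vector $\mu$ is a **supergradient** of $u$ at $x$ if $u(z)\le u(x)+\mu\cdot(z-x)$ for all $z\in\mathbb R^m_+$. A set $\mathcal K\subseteq L^1$ is **decomposable** if $\mathbb 1_Ag+\mathbb 1_{A^c}g'\in\mathcal K$ for all $g,g'\in\mathcal K$ and measurable $A$.

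We use the standard fixed-point, maximum, and measurable selection theorems (Aliprantis and Border, 2006), and two further results.

**Fact 1** (Fryszkowski, 1983; Bressan and Colombo, 1988). *Let $\mathcal W$ be a compact metric space and $\mathcal S$ a finite atomless measure space. Every lower hemicontinuous correspondence $\mathcal W\rightrightarrows L^1(\mathcal S;\mathbb R^d)$ with nonempty, closed, decomposable values has a continuous selection.*

**Fact 2** (Rademacher's theorem and the area formula; Evans and Gariepy, 1992). *Let $U\subseteq\mathbb R^d$ be open and $G:U\to\mathbb R^d$ locally Lipschitz. For almost every $z\in\mathbb R^d$, the map $G$ is differentiable with invertible derivative at every point of $G^{-1}(z)$.*

## 3 Markov Exchange Economies

### 3.1 Model

We use the model of Goktas et al. (2025) with exogenous shocks, and we let the world state determine preferences and position limits.

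There are $n\ge2$ consumers, $m$ commodities, $k$ one-period assets, and a discount factor $\gamma\in(0,1)$. The **world state** $\omega$ follows a Markov chain $\pi(\omega'\mid\omega)$ on a finite set $\Omega$. At world state $\omega$, consumer $i$ has utility $u_i(\cdot;\omega):\mathbb R^m_+\to[-\infty,\infty)$ and chooses a **portfolio** $y_i\in\mathcal Y_i(\omega)\subset\mathbb R^k$. At the next world state $\omega'$, the portfolio delivers the bundle $y_iR_{\omega'}$, where $R_{\omega'}\in\mathbb R^{k\times m}$. The consumers also receive **endowments** $\varepsilon'\in\mathbb R^{n\times m}$, whose joint density given $\omega'$ and the past is $f_{\omega\omega'}$.

A **state** is a pair $s=(\omega,E)\in\mathcal S=\Omega\times\mathcal E$, where $\mathcal E=[\underline e,\overline e]^{n\times m}$ and $e_i$ is consumer $i$'s cash at hand. If the portfolio profile is $Y$, the next state is
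$$s'=(\omega',\ \varepsilon'+YR_{\omega'}).\tag{1}$$

**Assumption 1** (Standing Conditions). For all $i$, $\omega$, and $\omega'$:

1. $u_i(\cdot;\omega)$ is continuous, concave, nondecreasing, and finite on $\mathbb R^m_{++}$, and $t\mapsto u_i(t\mathbf 1;\omega)$ is strictly increasing.
2. $\mathcal Y_i(\omega)$ is a product of compact intervals containing $0$.
3. (Solvency) $\underline e>0$, and $\varepsilon'+YR_{\omega'}\in\mathcal E$ whenever $\pi(\omega'\mid\omega)f_{\omega\omega'}(\varepsilon')>0$ and $Y\in\prod_i\mathcal Y_i(\omega)$.

### 3.2 Solution Concept and Existence

**Definition 1** (Recursive Radner Equilibrium). An **RRE** is a Borel map $s\mapsto(X,Y,p,q)(s)$, giving consumptions, portfolios, commodity prices $p\in\Delta_m$, and asset prices $q\in\mathbb R^k$, with two properties.

1. At every state, $\sum_ix_i\le\sum_ie_i$, $\ p\cdot\sum_i(x_i-e_i)=0$, and $\sum_iy_i=0$.
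2. From every initial state, let $(s_t)$ follow (1) with $Y=Y(s_t)$. For each $i$, the plan $(x_i(s_t),y_i(s_t))_t$ is affordable, and no affordable plan has higher expected discounted utility.

Here a plan $(\tilde x_t,\tilde y_t)$ may depend on the whole history. It is **affordable** if $\tilde x_t\ge0$, $\tilde y_t\in\mathcal Y_i(\omega_t)$, and
$$p(s_t)\cdot\tilde x_t+q(s_t)\cdot\tilde y_t\le p(s_t)\cdot(\varepsilon_{i,t}+\tilde y_{t-1}R_{\omega_t}),$$
where the right side is $p(s_0)\cdot e_i$ at $t=0$.

As in Radner (1972), a consumer's deviation does not change the price process.

**Assumption 2** (One Asset). $k=1$, and for all $i$, $\omega$, and $\omega'$:

1. $R_\omega\ge0$ and $R_\omega\ne0$.
2. $\mathcal Y_i(\omega)=[-\ell_i(\omega),\overline y]$, where the debt limits satisfy $0<\sum_i\ell_i(\omega)<\overline y$. Thus the upper limit never binds when the market clears.
3. $u_i(\cdot;\omega)$ is strongly concave on bounded convex sets.
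4. $f_{\omega\omega'}$ has bounded variation.

**Theorem 1.** *Every economy that satisfies Assumptions 1 and 2 has an RRE.*

**Theorem 2.** *Every economy that satisfies Assumption 1, and whose densities $f_{\omega\omega'}$ are piecewise polynomial, has an RRE.*

### 3.3 Forecasts and Temporary Equilibria

Both proofs reduce existence to a fixed-point problem for each consumer's lifetime utility $V_i\in\mathbb R$ and marginal utility of cash at hand $\mu_i\in\mathbb R^m$. Set $c=\underline e/2$, $\overline x=n\overline e$, and
$$\overline V=\max_{i,\omega}\frac{u_i(\overline x\mathbf 1;\omega)}{1-\gamma},\qquad \underline V=\min_{i,\omega}\frac{u_i(c\mathbf 1;\omega)}{1-\gamma},\qquad \overline\mu=\frac{\overline V-\underline V}{c}.$$
Consider all supergradients $\mu$ of the utility functions at points of $[0,\overline x]^m$ such that $\|\mu\|_1\le\overline\mu$. Let $\underline\mu\ge0$ be the infimum of their coordinates, and define
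$$\mathcal Z(s)=\big\{(V_i,\mu_i)_{i\in[n]}:\ V_i\le\overline V,\ \ \mu_i\ge\underline\mu\mathbf 1,\ \ V_i-\mu_i\cdot(e_i-c\mathbf 1)\ge\underline V\big\}.$$

A **forecast** is a measurable selection $w=(V_i,\mu_i)_i$ of $\mathcal Z$. We identify forecasts that agree almost everywhere, and give the set $\mathcal W\subset L^\infty$ of forecasts the weak\* topology. With $s'$ drawn according to (1), a forecast determines continuation utilities and asset valuations
$$W_i^w(\omega,Y)=\gamma\,\mathbb E[V_i(s')],\qquad M_i^w(\omega,Y)=\gamma\,\mathbb E[R_{\omega'}\mu_i(s')]\in\mathbb R^k.$$
Finally, let
$$\underline\lambda=\min_{i,\omega}\frac{u_i((\overline x+1)\mathbf 1;\omega)-u_i(\overline x\mathbf 1;\omega)}{\overline x+1}>0,$$
and fix $\overline q>\sup_{w,i,\omega,Y}\|M_i^w(\omega,Y)\|_\infty/\underline\lambda$.

A **temporary equilibrium** at $(s,w)$ is a tuple $(X,Y,p,q,\lambda)$ with $p\in\Delta_m$, $\|q\|_\infty\le\overline q$, and $\lambda\in\mathbb R^n_+$, such that for all $i$:

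- (T1) $x_i$ maximizes $u_i(x;\omega)-\lambda_ip\cdot x$ over $\mathbb R^m_+$;
- (T2) $y_i$ maximizes $(M_i^w(\omega,Y)-\lambda_iq)\cdot y$ over $y\in\mathcal Y_i(\omega)$, with $Y$ held fixed;
- (T3) $p\cdot x_i+q\cdot y_i=p\cdot e_i$;
- (T4) $\sum_jx_j\le\sum_je_j$ and $\sum_jy_j=0$.

Its **value** is $\big(u_i(x_i;\omega)+W_i^w(\omega,Y),\ \lambda_ip\big)_{i\in[n]}$. Let $\mathcal F(s,w)$ be the set of values of temporary equilibria at $(s,w)$.

**Lemma 1.** *Under Assumption 1, $\mathcal W$ is nonempty, convex, compact, and metrizable, and $W_i^w$ and $M_i^w$ are jointly continuous in $(w,Y)$. The temporary equilibrium correspondence and $\mathcal F$ have nonempty values and compact graphs, and $\mathcal F(s,w)\subseteq\mathcal Z(s)$.*

**Lemma 2.** *Under Assumption 1, if some $w\in\mathcal W$ satisfies $w(s)\in\mathcal F(s,w)$ for almost every $s$, then an RRE exists.*

The sets $\mathcal F(s,w)$ need not be convex, so Kakutani's theorem does not supply such a $w$. For Theorem 1, we use the fact that today's cash at hand affects tomorrow only through the portfolios chosen. With one asset, this lets us solve (T1)–(T4) explicitly for $E$, whatever the forecast, and apply Fact 2.

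**Lemma 3.** *Under Assumptions 1 and 2, fix $w\in\mathcal W$. For almost every $s$, the correspondence $\mathcal F(s,\cdot)$ is lower hemicontinuous at $w$.*

For Theorem 2, we use the fact that assets only redistribute commodities. When asset markets clear, $YR_{\omega'}$ lies in the proper subspace $\mathcal L=\{H\in\mathbb R^{n\times m}:\sum_ih_i=0\}$. For piecewise polynomial densities, this leaves room to change a forecast without changing any relevant expectation.

**Lemma 4.** *Fix finitely many piecewise polynomial densities on $\mathbb R^{n\times m}$, a set $A\subseteq\mathcal E$ of positive measure, and a bounded measurable $\delta:A\to\mathbb R^N$. There is a measurable $\alpha:A\to[-1,1]$, not almost everywhere zero, such that for each of these densities $f$,*
$$\int_A\alpha(E)\,\delta(E)\,f(E-H)\,dE=0\qquad\text{for all }H\in\mathcal L.$$

## 4 An Economy without Recursive Equilibrium

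Every admissible density is a limit of piecewise polynomial ones. Existence, however, does not pass to the limit.

**Theorem 3.** *There is an economy that satisfies Assumption 1 and has no RRE. It has six consumers, one commodity, two assets with nonnegative returns, and compactly supported $C^\infty$ endowment densities. Its utility functions are Lipschitz, strictly increasing, and concave, and some are linear. Utilities and position limits depend on the world state.*

We outline the construction here and give the proof in Appendix B.2. At one world state, two currently risk-neutral consumers trade a quantity $b\in[-1,1]$ of an asset. Their valuations differ by an amount $D(t)$ that depends on a third consumer's cash at hand $t$, but not on $b$. The asset's price does depend on $b$, and so future values of $b$ feed back into $D$.

The densities make $D$ analytic. If $D$ is not identically zero, then $b=\operatorname{sign}D$, and the feedback has the wrong sign. If $D$ is identically zero, the feedback requires both $b=0$ and $b^2=1$ almost everywhere in the relevant range. A public coin toss between $\pm1$ would meet these requirements on average, but no function of the state meets them.

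## 5 Conclusion

Under Assumption 1, cash at hand and the world state suffice for an exact equilibrium in one-asset economies satisfying Assumption 2, and in economies with any number of assets and piecewise polynomial shocks. Smoothness of the shocks alone does not guarantee this.

Our results leave open the case of several assets with strongly concave utilities and general densities. They also provide only Borel equilibria. We do not claim that these are continuous or efficiently computable.

## Appendix A. Related Work

**Recursive equilibrium.** Duffie et al. (1994) obtain Markov equilibria on a state space enlarged by endogenous variables. With finitely many shocks, Kubler and Schmedders (2002) show that shocks and asset holdings need not form a sufficient state. Krebs (2004) rules out recursive equilibria on compact state spaces when debt constraints never bind.

The closest positive result is that of Brumm et al. (2017). They allow production, and assume an atomless shock that is independent of the past conditional on the rest of the state. Our theorems assume no such shock. Citanna and Siconolfi (2010) prove generic existence for overlapping generations. Cao (2020) and Pröhl (2018) study economies with a continuum of consumers.

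**Stochastic games.** Nowak and Raghavan (1992) obtain stationary equilibria with public randomization, and our proof of Theorem 2 begins with their convexification. Duggan (2012) removes the randomization using a noise coordinate, and He and Sun (2017) do so using a decomposable coarser transition kernel. Page (2016) studies fixed points of nonconvex correspondences of measurable selections under an approximability condition. Levy and McLennan (2015) give a game with absolutely continuous transitions and no stationary equilibrium. Theorem 3 is a competitive counterpart of their result, in which consumers interact only through prices.

**Techniques.** Applying Sard's theorem to endowments is Debreu's (1970) idea, extended to nonsmooth demand by Rader (1973). They use it to count static equilibria, whereas we use it to prove existence of dynamic ones. The extreme-point step in Theorem 2 follows Lindenstrauss (1966) and Kingman and Robertson (1968). Lemma 4 is what makes that step available here.

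## Appendix B. Omitted Proofs

### B.1 Proofs from Section 3

We suppress $\omega$ when it is fixed.

**Proof of Lemma 1.**

*Forecasts.* Since $e_i-c\mathbf 1\ge c\mathbf 1$, points of $\mathcal Z(s)$ satisfy $\underline V\le V_i\le\overline V$ and $\|\mu_i\|_1\le\overline\mu$. A supergradient $\mu_i$ of $u_i$ at $\overline x\mathbf 1$ satisfies
$$\mu_i\cdot(\overline x-c)\mathbf 1\le u_i(\overline x\mathbf 1)-u_i(c\mathbf 1)\le\overline V-\underline V,$$
so $(\overline V,\mu_i)_i\in\mathcal Z(s)$. Thus $\mathcal W$ is a nonempty bounded subset of $L^\infty$ defined by pointwise linear inequalities. It is therefore convex, weak\* compact, and metrizable. Joint continuity of $W_i^w$ and $M_i^w$ follows because $Y\mapsto f_{\omega\omega'}(\cdot-YR_{\omega'})$ is continuous into $L^1$.

*A bound on multipliers.* If (T1) holds with $x_i\le\overline x\mathbf 1$, then comparing $x_i$ with $(\overline x+1)\mathbf 1$ gives
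$$\lambda_i\ge\underline\lambda.\tag{2}$$

*Invariance.* Let $(V_i,\mu_i)_i$ be the value of a temporary equilibrium, and let primes denote the forecast at the next state. Since $x_i\le\overline x\mathbf 1$, we have $V_i\le\overline V$. Condition (T1) gives $u_i(x_i)-\mu_i\cdot(x_i-c\mathbf 1)\ge u_i(c\mathbf 1)$. Condition (T3), and (T2) compared with $y=0$, give $\mu_i\cdot(e_i-x_i)=\lambda_iq\cdot y_i\le M_i^w\cdot y_i$. Hence
$$V_i-\mu_i\cdot(e_i-c\mathbf 1)\ \ge\ u_i(c\mathbf 1)+\gamma\,\mathbb E\big[V_i'-\mu_i'\cdot(y_iR_{\omega'})\big].$$
Solvency with $Y=0$ gives $\varepsilon_i'\ge c\mathbf 1$, so $y_iR_{\omega'}\le e_i'-c\mathbf 1$. The right side is therefore at least $(1-\gamma)\underline V+\gamma\underline V=\underline V$. In particular, $\|\mu_i\|_1\le\overline\mu$. As $\mu_i$ is a supergradient at $x_i$, we also get $\mu_i\ge\underline\mu\mathbf 1$. So the value lies in $\mathcal Z(s)$.

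*Existence.* Given $(X,Y,p,q)$, let consumer $i$ choose $(x,y)\in[0,\overline x+1]^m\times\mathcal Y_i$ to maximize $u_i(x)+M_i^w(Y)\cdot y$ subject to $p\cdot x+q\cdot y\le p\cdot e_i$. Let an auctioneer choose prices in $\Delta_m\times[-\overline q,\overline q]^k$ to maximize the value of excess demand for commodities and assets.

The choice $(c\mathbf 1,0)$ is strictly affordable and has finite utility. The maximum theorem, applied to the exponential of each consumer's objective, and Kakutani's theorem therefore give a fixed point. Summing the budget constraints there yields
$$\max_j\sum_i(x_{ij}-e_{ij})+\overline q\,\Big\|\sum_iy_i\Big\|_1\le0.$$
Thus $\sum_ix_i\le\sum_ie_i$, and the upper bound on consumption is slack. By Slater's condition and concavity, there are multipliers $\lambda_i\ge0$ satisfying (T1) and (T2). They are positive by (2), which gives (T3).

Suppose $\sum_iy_{ij}>0$ for some asset $j$. Then $q_j=\overline q$, so (T2) and (2) put every $y_{ij}$ at its nonpositive lower limit, a contradiction. The case $\sum_iy_{ij}<0$ is symmetric. Hence (T4) holds.

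*Compactness.* Temporary equilibria lie in a fixed compact set, since $\lambda_i=\|\mu_i\|_1\le\overline\mu$. Conditions (T1)–(T4) are preserved under limits of $(s,w)$ and of the tuple. By (T1), $u_i(x_i)\ge u_i(c\mathbf 1)-c\overline\mu$, so the value is a finite continuous function on this compact graph. ∎

**Proof of Lemma 2.** Choose a Borel version of $w$. On the null set where $w(s)\notin\mathcal F(s,w)$, replace it by a Borel selection of $\mathcal F(\cdot,w)$. This changes neither $W^w$ nor $M^w$. By Lemma 1 and measurable selection, there is a Borel map assigning to every $s$ a temporary equilibrium with value $w(s)$. Conditions (T3) and (T4) give part 1 of Definition 1 and affordability of the induced plans.

Fix a consumer and an initial state. Write $x_t,y_t,\lambda_t,\mu_t$ for her variables along the induced process, and $q_t=q(s_t)$. For any affordable plan, set $h_t=\tilde y_t-y_t$ and $h_{-1}=0$. By (T1), (T3), and affordability,
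$$u(\tilde x_t;\omega_t)-u(x_t;\omega_t)\le\mu_t\cdot(\tilde x_t-x_t)\le h_{t-1}\cdot R_{\omega_t}\mu_t-\lambda_tq_t\cdot h_t.$$
The right side and $u(x_t;\omega_t)$ are uniformly bounded, so the plan's expected discounted utility is well defined in $[-\infty,\infty)$. By the definition of $M^w$ and (T2),
$$\gamma\,\mathbb E_t[h_t\cdot R_{\omega_{t+1}}\mu_{t+1}]\le\lambda_tq_t\cdot h_t.$$
The expected discounted gain through date $T$ therefore telescopes to at most $-\gamma^T\mathbb E[\lambda_Tq_T\cdot h_T]$, which tends to zero. ∎

**Proof of Lemma 3.** Fix $\omega$.

*Valuations are positive.* If a supergradient had a zero coordinate, monotonicity would make $u_i$ constant along a ray, contradicting strong concavity. The supergradients that define $\underline\mu$ form a compact set, so $\underline\mu>0$. Hence $M_i^v>0$ for every $v\in\mathcal W$.

*Parameterizing portfolios.* Let $\mathcal H=\{z\in\mathbb R^n:\sum_iz_i=0\}$. Since $\sum_i\ell_i>0$, for each $z\in\mathcal H$ there is a unique $\theta(z)$ with $\sum_i\max\{z_i+\theta(z),-\ell_i\}=0$. The function $\theta$ is 1-Lipschitz in the sup norm. Set
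$$y_i(z)=\max\{z_i+\theta(z),-\ell_i\},\qquad \eta_i(z)=y_i(z)-z_i-\theta(z).$$
This is a Lipschitz bijection from $\mathcal H$ onto the pairs $(Y,\eta)$ such that
$$\textstyle\sum_iy_i=0,\qquad y_i\ge-\ell_i,\qquad \eta_i\ge0,\qquad \eta_i(y_i+\ell_i)=0.\tag{3}$$
Its inverse projects $Y-\eta$ orthogonally onto $\mathcal H$.

*Solving for cash at hand.* Let $\phi_i(\mu)$ maximize $u_i(x)-\mu\cdot x$ over $[0,\overline x+1]^m$. By strong concavity, $\phi_i$ is single-valued and Lipschitz. Let
$$U=\mathcal H\times\mathbb R^m_{++}\times\mathcal H^{m-1},$$
an open subset of a space of dimension $(n-1)+m+(n-1)(m-1)=nm$. Write its points as $\zeta=(z,\hat p,T)$. Here $\hat p$ represents commodity prices in units of the asset, and $T_{ij}$ represents consumer $i$'s net sale of commodity $j\ge2$. For $v\in\mathcal W$, set
$$\mu_i=\big(M_i^v(Y(z))+\eta_i(z)\big)\hat p,\qquad x_i=\phi_i(\mu_i),$$
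and define $G^v(\zeta)=E$ by
$$e_{ij}=x_{ij}+T_{ij}\quad(j\ge2),\qquad e_{i1}=x_{i1}+\frac{y_i(z)-\sum_{j\ge2}\hat p_jT_{ij}}{\hat p_1}.$$
We claim that, for $E\in\mathcal E$, the solutions of $G^v(\zeta)=E$ give exactly the temporary equilibria at $((\omega,E),v)$.

Suppose $G^v(\zeta)=E$. Then $\sum_ix_i=\sum_ie_i$ and $\hat p\cdot(e_i-x_i)=y_i$. Set $q=1/\|\hat p\|_1$, $p=q\hat p$, and $\lambda_i=(M_i^v+\eta_i)/q$. Conditions (T3) and (T4) are immediate, and (3) gives (T2). The upper bound in $\phi_i$ is slack, which gives (T1). Some consumer has $y_i>-\ell_i$, and hence $\eta_i=0$, so $q=M_i^v/\lambda_i<\overline q$ by (2).

Conversely, take a temporary equilibrium. Upper position limits are slack, so $\eta_i=\lambda_iq-M_i^v$ satisfies (3), and $q>0$. All commodity prices are positive because $\underline\mu>0$, so (T3) and (T4) give $\sum_ix_i=\sum_ie_i$. Take the $z$ corresponding to $(Y,\eta)$, together with $\hat p=p/q$ and $T_{ij}=e_{ij}-x_{ij}$. Then $G^v(\zeta)=E$, proving the claim.

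*Persistence.* Bounded variation makes $M_i^w$ Lipschitz in $Y$, so $G^w$ is locally Lipschitz. Take $E$ outside the null set given by Fact 2 for $G^w$. Let $G^w(\zeta)=E$, and let $J$ be the invertible derivative of $G^w$ at $\zeta$.

If $w_l\to w$, then $G^{w_l}\to G^w$ locally uniformly, by Lemma 1. For every sufficiently small $r>0$ and all sufficiently large $l$, the continuous map
$$\zeta'\mapsto\zeta'-J^{-1}\big(G^{w_l}(\zeta')-E\big)$$
therefore sends the closed ball of radius $r$ about $\zeta$ into itself. Brouwer's theorem gives $\zeta_l\to\zeta$ with $G^{w_l}(\zeta_l)=E$ for large $l$. The values of these temporary equilibria converge to the value associated with $(\zeta,w)$. ∎

**Proof of Theorem 1.** Define
$$\Phi(w)=\{g\in L^1:\ g(s)\in\mathcal F(s,w)\text{ for almost every }s\}.$$
By Lemma 1, $\Phi(w)$ is nonempty, closed in $L^1$, decomposable, and contained in $\mathcal W$.

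Let $w_l\to w$ and $g\in\Phi(w)$. Choose measurably a point $g_l(s)\in\mathcal F(s,w_l)$ nearest to $g(s)$. By Lemma 3, $g_l\to g$ almost everywhere, and hence in $L^1$. Thus $\Phi$ is lower hemicontinuous, and Fact 1 gives a continuous selection $\varphi:\mathcal W\to L^1$.

On the bounded set $\mathcal W$, convergence in $L^1$ implies weak\* convergence. So $\varphi$ is a continuous self-map of $\mathcal W$. It has a fixed point by the Schauder–Tychonoff theorem, and Lemma 2 applies. ∎

**Proof of Lemma 4.** Identify $\mathbb R^{n\times m}$ with $\mathbb R^d$. By inclusion–exclusion, each density is almost everywhere a finite sum of terms $\psi(E)\mathbb 1\{E\ge C\}$, where $C$ is a corner of a box and $\psi$ is a polynomial. Let $r$ bound all their degrees.

The finite union of the sets $C+\mathcal L$ is closed and null. Choose an open axis-parallel cube $\mathcal Q$ that avoids this union and meets $A$ in positive measure. For $H\in\mathcal L$, we have $C+H\notin\mathcal Q$. So there is a coordinate $j$ such that $\mathbb 1\{E\ge C+H\}$ does not depend on $E_j$ within $\mathcal Q$. Consequently, on $\mathcal Q$, every $f(E-H)$ is a finite sum of functions
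$$E_j^{\,l}\,g(E_{-j}),\qquad j\in[d],\quad 0\le l\le r,\quad g\text{ bounded and measurable}.\tag{4}$$
It suffices to find $\alpha$ supported in $\mathcal Q\cap A$ such that $\alpha\delta$ integrates to zero against every function in (4).

Fix an integer $J>(r+1)Nd$, and let $\Gamma=\{0,\dots,J-1\}^d$. By continuity of translation in $L^1$, for small $\tau>0$ the set of $E$ with $E+\tau\Gamma\subset\mathcal Q\cap A$ has positive measure. Choose a positive-measure subset $A_0$ of diameter less than $\tau$. The sets $A_0+\tau\nu$, for $\nu\in\Gamma$, are disjoint.

For $E\in A_0$, consider the following linear system in the unknowns $(\alpha_\nu)_{\nu\in\Gamma}$:
$$\sum_{\nu_j=0}^{J-1}\alpha_\nu\,(E_j+\tau\nu_j)^l\,\delta(E+\tau\nu)=0\qquad\text{for all }j,\ l\le r,\text{ and }\nu_{-j}.$$
It has $(r+1)NdJ^{d-1}<J^d$ scalar equations. Choose a solution of sup norm one, measurably in $E$. Set $\alpha(E+\tau\nu)=\alpha_\nu(E)$, and $\alpha=0$ elsewhere.

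The integral of $\alpha\delta$ against a function in (4) is an integral over $A_0$ of a sum over $\Gamma$. That sum vanishes when performed first over $\nu_j$. ∎

**Proof of Theorem 2.** Define
$$\Psi(w)=\{g\in\mathcal W:\ g(s)\in\operatorname{conv}\mathcal F(s,w)\text{ for almost every }s\}.$$
Its values are nonempty and convex. To see that its graph is closed, let $w_l\to w$ and $g_l\to g$ with $g_l\in\Psi(w_l)$. For every vector $\theta$ and measurable $A\subseteq\mathcal S$, Fatou's lemma and Lemma 1 give
$$\int_A\theta\cdot g\ \le\ \limsup_l\int_A\max_{z\in\mathcal F(s,w_l)}\theta\cdot z\ \le\ \int_A\max_{z\in\mathcal F(s,w)}\theta\cdot z.$$
Using a countable dense set of $\theta$, we get $g\in\Psi(w)$. The Kakutani–Fan–Glicksberg theorem now gives $w^*\in\Psi(w^*)$.

Let $\mathcal C$ consist of those $g\in\Psi(w^*)$ for which $W^g=W^{w^*}$ and $M^g=M^{w^*}$ at all $(\omega,Y)$ with $\sum_iy_i=0$. This set is compact, convex, and contains $w^*$, so it has an extreme point $g$. Temporary equilibria involve only market-clearing portfolios, so $\mathcal F(\cdot,g)=\mathcal F(\cdot,w^*)$.

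Suppose that $g(s)\notin\mathcal F(s,w^*)$ on a set $\{\omega'\}\times A$ of positive measure. There, $g(s)$ is not an extreme point of $\operatorname{conv}\mathcal F(s,w^*)$. Choose measurably a vector $\delta(s)$ of maximal norm with $g(s)\pm\delta(s)\in\operatorname{conv}\mathcal F(s,w^*)$. It is bounded and nonzero on $A$.

Apply Lemma 4 to $\delta$ and the densities $(f_{\omega\omega'})_{\omega\in\Omega}$, and extend $\alpha\delta$ by zero. Then $g+\alpha\delta$ and $g-\alpha\delta$ are distinct elements of $\mathcal C$, contradicting extremality. Hence $g(s)\in\mathcal F(s,g)$ almost everywhere, and Lemma 2 applies. ∎

### B.2 Proof from Section 4

#### The economy

The consumers are $A,B,C,N,P,Q$, and $\gamma=1/2$. Endowments, cash at hand, and consumption are written as deviations from a large constant $E_0$, chosen last.

We specify utilities by their derivatives. A derivative given on an interval is extended continuously by constants outside it. An unspecified derivative equals $1$, and an unspecified position is restricted to $0$.

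Fix an even $C^\infty$ density $\rho$ that is positive exactly on $(-1,1)$. The variables $\eta,\eta',\eta_A,\eta_B$ are independent draws from $\rho$. For a vector $a$, write $\rho(a)=\prod_l\rho(a_l)$.

**World states.** There are eleven *active* world states: the decision state $0$, two relay states $1$ and $2$, and eight readout states $(O,l)$ with $O\in\{B,C\}$ and $l\in[4]$. Each active state $\omega$ has two absorbing successors of its own, $\omega^1$ and $\omega^2$, at which there is no trade and utilities are linear.

In addition, state $0$ leads to each of the other ten active states, and each relay state leads to $0$. All successors of a state are equally likely. The discounted probability of each successor is thus $1/24$ from state $0$, $1/6$ from a relay state, and $1/4$ from a readout state.

Both assets pay one unit at every active state. At $\omega^j$, asset $j$ pays one unit and the other asset pays nothing.

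**Markets and utilities.** Each open market has a *dealer*, whose position limits extend one unit beyond anything market clearing could require of her. A consumer *pinned at $L$* may hold any position between $0$ and $L$. Step 2 will make her choose $L$.

| State | Asset 1 | Asset 2 |
|---|---|---|
| $0$ | dealer $N$; $A$ holds $y\in[-1,1]$ | dealer $C$; $B$ holds $b\in[-1,1]$; $P,Q$ pinned at $1$ |
| $1$ | dealer $N$; $A$ holds $y'\in[-2,2]$ | dealer $P$; $B$ pinned at $1$ |
| $2$ | closed | dealer $Q$; $B$ pinned at $1$ |
| $(O,l)$ | dealer $A$; $O,N$ pinned at $L_1,-L_1$ | dealer $O'$; $O,N$ pinned at $L_2,-L_2$ |

Here $O'$ is the other member of $\{B,C\}$. Let $\sigma=1$ if $O=B$ and $\sigma=-1$ if $O=C$. Set $L_1=-\alpha$ and $L_2=\sigma\beta-1$, with the following parameters.

| $l$ | $(\alpha,\beta)$ | $g_l(x)$ | Interval |
|---|---|---|---|
| 1 | $(-1,-1)$ | $-x^3/6$ | $[-3,3]$ |
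| 2 | $(1,-1)$ | $-x^3/6$ | $[-3,3]$ |
| 3 | $(0,1)$ | $-x^3/3-x$ | $[-2,2]$ |
| 4 | $(0,-\sigma)$ | $-4/(3-x)-(1+\sigma)x$ | $[-2,2]$ |

The nonlinear utilities are as follows.

- At states $0$ and $1$, $u_A'(x)=1$ for $x<0$ and $u_A'(x)=1/100$ for $x>0$.
- At state $0$, $u_P'(x)=3-z$ and $u_Q'(x)=20-4z-z^2$ for $z=x+c_0\in[-2,2]$. The constant $c_0$ is given in Step 3.
- At states $1$ and $2$, $u_B'(x)=3-x$ on $[-7,2]$.
- At $(O,l)$, $u_A'(x)=u_{O'}'(x)=1/(3+x)$ on $[-2,2]$, and $u_O'=20+g_l$ on the listed interval.

All these derivatives are positive, bounded, and nonincreasing.

At the absorbing states, $N$ has slope $14$ at $0^1$ and slope $5$ at $1^1$. For each readout state $\omega$, the dealer in asset $j$ has slope $4$ at $\omega^j$. The remaining constants are chosen in this order: the slopes of $B$ and $C$ at $0^2$ (Step 4), then $c_0$, then the slopes of pinned consumers (Step 2), and finally $E_0$ (Step 1).

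**Endowments.** We describe next period's cash at hand when pinned consumers hold their pinned positions. The constant payoffs from those positions, including the payoffs to their counterparties, are offset by translating the endowment law. Endowments not specified below are independent draws from $\rho$.

- From $0$ to a relay state: $e_A=y+\eta_A$ and $e_B=b+\eta_B$.
- From $0$ to $(O,l)$:
$$e_A=y+\eta_A,\qquad e_{O'}=-\sigma b+\eta',\qquad e_O=\sigma b+\eta+L_1(3+\eta_A)+L_2(3+\eta').$$

At state $0$, use the coordinates $t=e_A$ and $a=(e_A+e_N,e_B,e_C,e_P,e_Q)$, and write $a_P=e_P$ and $a_Q=e_Q$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-3,3]$, and supported in $[-4,4]$. Let $(\xi_j,\zeta_j)_{j\ge1}$ be dense in $(0,1)\times(0,1)^5$, with the $\xi_j$ distinct.

- From $1$ to $0$, the density of $(t,a)$ is proportional to
$$\chi(t-y')\,\rho(a)\Big(1+\sum_{j\ge1}2^{-j}\cos\big(\xi_j(t-y')+\zeta_j\cdot a\big)\Big).\tag{5}$$
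- From $2$ to $0$, it is proportional to $\chi(t)\rho(a)$.

In these formulas, $y$, $b$, and $y'$ enter exactly as portfolio payoffs. The endowment laws are therefore exogenous. Their densities are smooth and compactly supported.

Let $K$ bound the deviation of cash at hand from $E_0$ over all endowments and all allowed portfolios. Take $\underline e=E_0-K$ and $\overline e=E_0+K$, with $E_0\ge3K+1$. Then Assumption 1 holds.

#### Proof of Theorem 3

Suppose that an RRE exists. Budgets bind, because utilities are strictly increasing.

*Step 1: Consumption is interior.* In this step only, quantities are in levels. The price $q_j$ in an open market is positive, since otherwise its dealer would buy another unit.

The dealer could also sell one extra unit today, consume the proceeds, and from tomorrow on hold $1-1/\underline e$ times her equilibrium portfolios. Tomorrow she owes at most one extra unit, and her equilibrium cash at hand is at least $\underline e$. So she can consume at least $1-1/\underline e$ times her equilibrium consumption at every future date. Her loss is at most $6\overline e/\underline e\le12$ units per period.

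Optimality therefore bounds $q_j$ in terms of the largest and smallest utility slopes, independently of $E_0$. Taking $E_0$ large makes all consumption at least $1$ at every state.

A consumer can now vary a position slightly by adjusting only today's and tomorrow's consumption. Except for $A$ at states $0$ and $1$, the utilities involved are continuously differentiable. Write
$$M_{ij}=\gamma\,\mathbb E[R_{\omega'j}\,u_i'(x_i')].$$
Consumer $i$ must be at her upper limit if $M_{ij}>u_i'(x_i)q_j$, and at her lower limit if $M_{ij}<u_i'(x_i)q_j$. For a dealer, $q_j=M_{ij}/u_i'(x_i)$.

*Step 2: Pinned positions and $A$'s savings.* The dealer's equation confines $q_j$ to a compact subset of $(0,\infty)$ that does not depend on the other consumers' slopes at $\omega^j$. A large enough slope at $\omega^j$ therefore makes a consumer pinned at $L>0$ choose $L$. Negative pinned positions occur only at readout states, from which asset $j$ pays only at $\omega^j$. There, a small enough positive slope does the same. Fix such slopes.

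At states $0$ and $1$, $N$'s equation gives $q_1=1$. Consumer $A$'s one-sided marginal values of asset 1 lie in $[1/24,1/2]$, strictly between her two current slopes. She therefore saves as much as allowed if $x_A>0$, and borrows as much as allowed if $x_A<0$. It follows that
$$y=\max\{-1,\min\{t,1\}\}\ \text{ at state }0,\qquad y'=e_A\ \text{ at state }1\text{ when }|e_A|\le2.$$

*Step 3: The readout states.* Fix a state with world state $0$, and let $y,b$ be the positions chosen there. At a successor $(O,l)$, both dealers hold zero and consume their cash at hand. Hence $q_1=3+e_A$ and $q_2=3+e_{O'}$, so
$$x_O=e_O-L_1q_1-L_2q_2=\alpha y+\beta b+\eta.$$
With $v=\mathbb E[\eta^2]$, the first three readout states give
$$\sum_{l=1}^3\mathbb E[g_l(x_O)]=\frac{(b+y)^3+(b-y)^3}{6}+vb-\frac{b^3}{3}-vb-b=-b(1-y^2).$$
Since $\rho$ is even, the fourth gives
$$\mathbb E[g_4(x_O)]=-4\,\mathbb E\frac{1}{3+\sigma b+\eta}+(1+\sigma)b.$$
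The first term cancels $O$'s expected marginal utility at the four states $(O',l)$, where she is a dealer. Summed over all eight readout states, her expected marginal utility is
$$80-b(1-y^2)+(1+\sigma)b.\tag{6}$$

Define the Borel function
$$h(t,a)=-b(t,a)\,\overline h(t),\qquad\text{where }\ \overline h(t)=\frac{\max\{1-t^2,0\}}{24}.$$
By (6) and $C$'s equation, the price of asset 2 at state $0$ is
$$q_2=M_{C2}=c_0+h(t,a),$$
where $24c_0$ is $82$ plus $C$'s slope at $0^2$. For $a\in[-1,1]^5$, the marginal utilities of $P$ and $Q$ at state $0$ are therefore
$$u_P'=3-a_P+h,\qquad u_Q'=20-4a_Q-a_Q^2+4h+2a_Qh-h^2.\tag{7}$$

*Step 4: The relay states.* The price of asset 2 is $(1+\mathbb E[u_P'])/6$ at state $1$ and $(1+\mathbb E[u_Q'])/6$ at state $2$. The expectations are conditional on moving to state $0$. Both prices lie in $(0,5)$. So at either relay state, reached from $0$, we have $x_B\in[-7,2]$ and
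$$u_B'=3-b-\eta_B+q_2.$$
In $M_{B2}$ at state $0$, the two terms $-b$ cancel the term $2b$ in (6). Using (7), we obtain
$$M_{B2}-M_{C2}=D(y):=c_1+\frac1{144}\Big(\mathbb E_1[h\mid y]+\mathbb E_2[4h+2a_Qh-h^2]\Big).$$
Here $\mathbb E_1$ uses (5) with $y'=y+\eta_A$, and $\mathbb E_2$ uses the density proportional to $\chi(t)\rho(a)$. The term $-a_P$ in (7) contributes only a constant, because the marginal law of $a$ under (5) does not depend on $y'$.

The constant $c_1$ does not depend on the equilibrium, on $c_0$, on the pinning slopes, or on $E_0$. We can give it any value by choosing positive slopes for $B$ and $C$ at $0^2$.

Set $(\xi_0,\zeta_0)=0$ and
$$\hat h_j=\iint h(t,a)\,\rho(a)\,e^{\mathrm i(\xi_jt+\zeta_j\cdot a)}\,dt\,da\qquad(j\ge0).$$
Since $h$ vanishes for $|t|\ge1$ and $|y'|\le2$, the factor $\chi$ in either density equals $1$ wherever $h\ne0$. Also, $\mathbb E[e^{-\mathrm i\xi_j\eta_A}]$ is real and positive. Hence there are positive summable constants $\kappa_j$ and a constant $\kappa>0$, all independent of the equilibrium, such that
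$$D(y)=\sum_{j\ge0}\kappa_j\operatorname{Re}\big(e^{-\mathrm i\xi_jy}\,\hat h_j\big)+\kappa\iint\big(\overline h^2-h^2+2a_Qh\big)\rho(a)\,dt\,da,\tag{8}$$
where we have chosen $c_1=\kappa\int\overline h^2\,dt$. The frequencies are bounded, so (8) defines a real-analytic function on $\mathbb R$.

At state $0$, consumer $B$ has marginal utility $1$ and faces the price $M_{C2}$. By Step 1, for $|t|<1$ and $a\in[-1,1]^5$,
$$D(t)\ne0\quad\Longrightarrow\quad h(t,a)=-\overline h(t)\operatorname{sign}D(t).\tag{9}$$

*Step 5: The contradiction.* Suppose first that $D$ vanishes on $[-1,1]$, and hence on $\mathbb R$. For $j\ge1$, the average of $D(y)e^{\mathrm i\xi_jy}$ over $[-T,T]$ tends to $\kappa_j\hat h_j/2$, because the $\xi_j$ are distinct and positive. So $\hat h_j=0$ for all $j\ge1$.

The Fourier transform of the compactly supported function $h\rho$ is analytic and vanishes on a dense subset of $(0,1)^6$. Thus $h\rho=0$ almost everywhere. But then (8) gives $D=\kappa\int\overline h^2\,dt>0$, a contradiction.

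So $D$ has only finitely many zeros in $[-1,1]$. By (9), for almost every $t$ and all $a\in[-1,1]^5$,
$$h(t,a)=h(t):=-\overline h(t)\operatorname{sign}D(t).$$
The last integral in (8) now vanishes, because $h^2=\overline h^2$ and $\rho$ is even. Moreover, $\hat h_j=r_j\int h(t)e^{\mathrm i\xi_jt}\,dt$, where
$$r_j=\prod_{l=1}^5\int\rho(z)\cos(\zeta_{jl}z)\,dz>0.$$
Multiplying (8) by $h$ and integrating gives
$$\int_{-1}^1h(t)D(t)\,dt=\sum_{j\ge0}\kappa_jr_j\,\Big|\int_{-1}^1h(t)e^{\mathrm i\xi_jt}\,dt\Big|^2\ \ge\ 0.$$
The left side equals $-\int_{-1}^1\overline h(t)\,|D(t)|\,dt$, which is negative. This contradiction shows that no RRE exists. ∎
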